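\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Proof of a sharp order barrier for the\\
Bessel limit of chiral matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a chiral complex matrix model can approach its
microscopic limit. The blocks are $N\times N$, the potential is fixed,
real-analytic and confining, and the large-$N$ spectral density is positive at
the origin. If the squared eigenvalues fill $s$ intervals, the microscopic
density differs from the Bessel density by at least a constant times $N^{-2s}$
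for all large $N$, under any linear rescaling. For every $s$ we construct a
polynomial potential whose kernel converges at this rate along an arithmetic
progression of $N$, and we characterise the supports on which the rate can be
attained. No potential of the class has error $o(N^{-2})$ along all integers.
\end{abstract}

Universality in random matrix theory says that a limit does not depend on the
potential. This leaves the potential free for another purpose, that of reaching
the limit quickly, much as the irrelevant couplings of a lattice action are
tuned to improve its continuum limit \cite{Sym}.

The question is especially natural at a hard edge. Nishigaki \cite{Nis} derived
the universality of the Bessel kernel by treating the recursion relation of the
orthogonal polynomials as a difference scheme for the Bessel equation. Each
potential supplies a different scheme. A scheme has an order of accuracy, and in
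numerical analysis stability imposes barriers on that order: it is at most $2$
for an A-stable linear multistep method \cite{Dah}, and at most $2s$ for an
A-stable method with $s$ stages \cite{WHN}. In this article we find an analogous
barrier for matrix models, with cuts in the place of stages, and we construct
potentials which reach it.

To state the problem, let $C$ be a complex $N\times N$ matrix with weight
$\exp\{-N\tr V(C^\dagger C)\}$, and let $\rho(z)$ be the large-$N$ eigenvalue
density of $M=\smat{0}{C^\dagger}{C}{0}$. We call $V$ \emph{admissible} if it is
independent of $N$ and real-analytic on $[0,\infty)$, if
$V(\lambda)/\log\lambda\to+\infty$ at infinity, and if
\[
u\equiv\pi\rho(0)>0 .
\]
The eigenvalues $\lambda=z^2$ of $C^\dagger C$ have the large-$N$ density
$\sigma(\lambda)=\rho(\sqrt\lambda)/\sqrt\lambda$. Its support consists of
finitely many cuts \cite{DKM}. We write
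\[
S=\bigcup_{i=1}^s[a_i,b_i],\quad 0=a_1<b_1<\dots<a_s<b_s,\qquad
D(\lambda)=\prod_{i=1}^s(\lambda-a_i)(\lambda-b_i),\qquad
\epsilon_i=\int_{a_i}^{b_i}\sigma .
\]
Let $K_N$ be the correlation kernel of these eigenvalues, normalised to have
trace $N$. If $c\sim(uN)^2$, then $c^{-1}K_N(x/c,y/c)$ tends to the Bessel kernel
\begin{equation}
{\cal K}(x,y)=\frac{B(x)A(y)-A(x)B(y)}{x-y},\qquad
A(x)=J_0(2\sqrt x),\quad B(x)=\sqrt x\,J_1(2\sqrt x),
\label{bessel}
\end{equation}
whose diagonal is $\varsigma=A^2+B^2/x$. Fix a window $[0,L]$. To make lower
bounds as strong as possible, we test only the density, and we allow the best
unit at each $N$:
\begin{equation}
\Delta_N=\inf_{c>0}\ \max_{0\le x\le L}
\left|\frac1c\,K_N\Big(\frac xc,\frac xc\Big)-\varsigma(x)\right| .
\label{Delta}
\end{equation}
How small can $\Delta_N$ be made by the choice of $V$?

Convergence itself is well understood. The argument of ref.\ \cite{Nis} was
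extended in ref.\ \cite{ADMN}. Riemann--Hilbert proofs were given in refs.\
\cite{KV,Van}, the first of which treats the origin of the spectrum for analytic
potentials with any number of cuts. For weights independent of $N$ there are now
necessary and sufficient conditions \cite{ELW}. Corrections to the limit have
been computed for the classical ensembles; see refs.\ \cite{EGP,Bor,FRS}. The
closest work to ours is that of Liu, Mao and Zhang \cite{LMZ}. For regular
one-cut polynomial potentials they obtain a full expansion of the kernel in
$1/N$, and an error $O(N^{-2})$ in a suitable unit. To our knowledge, a
cancellation of the $N^{-2}$ term by a choice of potential has been neither
exhibited nor excluded.

The answer depends on the support. Call $S$ \emph{balanced} if
\begin{equation}
D(\lambda)=\lambda\,\Gamma(\lambda)\,\big(\lambda^s-m\,\Gamma(\lambda)\big)
\label{bal}
\end{equation}
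for a monic polynomial $\Gamma$ of degree $s-1$ and a constant $m$. A single
interval is balanced, and so is $[0,2]\cup[3,6]$, with $\Gamma=\lambda-2$ and
$m=9$. We shall prove the following.

\medskip\noindent{\bf Theorem.} {\it
\begin{enumerate}
\item[\rm(A)] There is $c_L>0$, depending only on $L$, such that for every
admissible $V$
\[
\limsup_{N\to\infty}N^2\Delta_N\ \ge\
\frac{c_L}{\rho(0)^2}\int_{(0,\infty)\setminus S}\frac{d\lambda}{\lambda^2}\ >\ 0 .
\]
\item[\rm(B)] For every admissible $V$ with $s$ cuts,
$\liminf_{N\to\infty} N^{2s}\Delta_N>0$. If $S$ is not balanced, then even
$\liminf_{N\to\infty} N^{2s-1}\Delta_N>0$.
\item[\rm(C)] Balanced sets exist for every $s$. Prescribe a balanced $S$, a
number $u>0$, and positive $\epsilon_1,\dots,\epsilon_s$ of sum one. There is an
admissible polynomial $V$ with these data such that, uniformly for bounded $x,y$,
\begin{equation}
\frac1{(uN)^2}\,K_N\Big(\frac{x}{(uN)^2},\frac{y}{(uN)^2}\Big)
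={\cal K}(x,y)+O(N^{-2s})
\label{super}
\end{equation}
as $N\to\infty$ through the integers for which
$N\epsilon_2,\dots,N\epsilon_s\in\mathbb Z+\frac12$.
\end{enumerate}}

For $s\ge2$ one may take $\epsilon_2=\dots=\epsilon_s=1/(2s-2)$, and then
(\ref{super}) holds along the odd multiples of $s-1$. For instance, there is a
polynomial potential with support $[0,2]\cup[3,6]$ whose error is of exact order
$N^{-2}$ for even $N$ and of exact order $N^{-4}$ for odd $N$.

For the lower bounds we write an exact differential equation for the orthogonal
polynomials, and show that the density detects each Taylor coefficient by which
it departs from the Bessel equation. A count of degrees then limits how many of
these coefficients can vanish. For the construction we use the soft edges to
cancel the corrections at the origin order by order. Several ingredients are
known. Differential equations of this kind were used to prove universality in
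ref.\ \cite{KF}. The dependence of multi-cut models on $N\epsilon_i$ modulo one
is described in refs.\ \cite{DKMVZ1,BDE}. That each order in $1/N$ involves only
finitely many derivatives at the edges is familiar from the moment expansion
\cite{ACKM,Ake}.

\bigskip\bigskip

We start by recording what we take from the steepest descent method. Below
$\sigma_1,\sigma_3$ are Pauli matrices, $\sigma_+=\smat0100$,
$\sigma_-=\smat0010$, and the letter $e$ as a point or a subscript runs over the
$2s$ end points of $S$. Put
\[
\phi(\lambda)=\int\log(\lambda-t)\,\sigma(t)\,dt-\frac{V(\lambda)+\ell}{2},
\]
with $\ell$ chosen so that $\re\phi=0$ on $S$. Then \cite{DKM}
\begin{equation}
\phi'(\lambda)=-h(\lambda)\,\frac{\sqrt{D(\lambda)}}{\lambda},
\label{h}
\end{equation}
where $\sqrt D\sim\lambda^s$ is cut along $S$, $h$ is real-analytic, and
$h(0)\ne0$. The potential is \emph{regular} if $h\ne0$ on $S$ and $\re\phi<0$ on
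$(0,\infty)\setminus S$. Otherwise these conditions fail at finitely many
singular points. Near an end point we set $\phi_e(\lambda)=\int_e^\lambda\phi'$.
In particular
\begin{equation}
\phi_0=2\sqrt{-f},\qquad
f(\lambda)=\Big(\pi\int_0^{\sqrt\lambda}\rho(z)\,dz\Big)^2=u^2\lambda+O(\lambda^2),
\label{f}
\end{equation}
and $f$ is holomorphic near the origin.

Let $P_n$ be the monic orthogonal polynomials for $e^{-NV}$ on $[0,\infty)$, and
let $Y$ be their Fokas--Its--Kitaev matrix \cite{FIK}. Its first column is
$(P_N,\,-2\pi iP_{N-1}/\|P_{N-1}\|^2)^T$. Let $v$ be this column times
$e^{-NV/2}$. The Christoffel--Darboux formula reads
\begin{equation}
K_N(\lambda,\lambda')=\frac{\det\big(v(\lambda'),v(\lambda)\big)}
{2\pi i\,(\lambda-\lambda')} .
\label{CD}
\end{equation}
One forms $e^{-N\ell\sigma_3/2}\,Y\,e^{-N(\phi+V/2)\sigma_3}$ and multiplies it
on the right by $I\mp e^{-2N\phi}\sigma_-$ in thin lenses above and below $S$.
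The result is written as $RG$ outside small discs about the end points and the
singular points, and as $R$ times a local parametrix inside them. The
parametrices at soft edges and singular points are those of ref.\
\cite[\S\S4,5]{DKMVZ1}, and the one at the origin is the Bessel parametrix of
refs.\ \cite{KMVV,Van}. They are local, and are combined as in ref.\ \cite{KV}.
We use the constant matrix
\[
U=\mat{1}{-i}{1}{i},\qquad U\sigma_3U^{-1}=\sigma_1,\qquad
U\mat01{-1}0U^{-1}=i\sigma_3,\qquad\det U=2i .
\]
In this notation the three standard facts that we need are as follows.

\begin{enumerate}
\item[(F1)] Given $\omega=(\omega_1,\dots,\omega_{s-1})$ with $|\omega_i|=1$,
there is a unique $G$, holomorphic off $[0,b_s]$, with $G(\infty)=I$, with at
most fourth-root singularities at the end points, and with
$G_+=G_-\smat01{-1}0$ on $S$ and $G_+=G_-\,\omega_i^{-\sigma_3}$ on
$(b_i,a_{i+1})$. It has determinant one and is continuous in $\omega$, uniformly
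away from the end points \cite{DKMVZ1}, \cite[Theorem 3.8 and \S4]{KM}. At size
$N$ one takes
\begin{equation}
\omega_i=\exp\{2\pi iN(\epsilon_{i+1}+\dots+\epsilon_s)\}.
\label{omega}
\end{equation}

\item[(F2)] For every admissible $V$, the matrix $R$ is holomorphic in a fixed
disc about the origin, has determinant one, and tends to $I$ uniformly there. In
this disc
\begin{equation}
v=(-1)^N\sqrt{2\pi\xi}\;R\,G\,U^{-1}\binom{I_0(\xi)}{I_1(\xi)},\qquad\xi=N\phi_0,
\label{v}
\end{equation}
where $I_0,I_1$ are modified Bessel functions.

\item[(F3)] If $V$ is regular, the jumps of $R$ are exponentially small except on
the circles about the end points. There $R_{\rm in}^{-1}R_{\rm out}$ has the
asymptotic expansion
\begin{equation}
G_eU^{-1}F_\mu(N\phi_e)\,U\,G_e^{-1},\qquad
G_e=G\exp\{N\phi_\pm(e)\sigma_3\}\quad\text{for }\pm\operatorname{Im}\lambda>0 .
\label{jump}
\end{equation}
Here $F_\mu(\xi)=I+\sum_{j\ge1}F_{\mu,j}\,\xi^{-j}$ is the unique formal solution of
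\begin{equation}
F_\mu'=[\sigma_1,F_\mu]+\frac{\mu}{\xi}\,\sigma_3F_\mu .
\label{F}
\end{equation}
At the origin $\mu=\frac12$, which gives the asymptotic series of the Bessel
functions. At the $b_i$ and at the remaining $a_i$ one has $\mu=-\frac16$ and
$\mu=\frac16$ respectively, which give those of the Airy function. If $\omega$
is the same for all $N$ considered, $R$ has an asymptotic expansion in $1/N$,
uniform near the origin, and its coefficients are found by solving the jump
relations order by order \cite[\S7]{DKMVZ2}, \cite[\S8]{KMVV}.
\end{enumerate}
Only the construction (C) uses (F3).

We now put (\ref{v}) into a normal form. The matrix
\begin{equation}
E=G\,U^{-1}\diag\big(\phi_0^{1/2},\,-2\phi_0^{-1/2}\big)
\label{E}
\end{equation}
has no jump in the disc and is $O(|\lambda|^{-1/2})$, so it is holomorphic there.
Its determinant is $i$, and by the maximum principle it is continuous in
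$\omega$. Since $I_0(\xi)=A(N^2f)$ and $\xi I_1(\xi)=-2B(N^2f)$, eqs.\
(\ref{CD}) and (\ref{v}) give
\begin{equation}
K_N(\lambda,\lambda')=\frac{\det\big(\psi_N(\lambda'),\psi_N(\lambda)\big)}{\lambda-\lambda'},
\qquad
\psi_N=H_N\,N^{\sigma_3/2}\binom{A(N^2f)}{B(N^2f)},
\label{psi}
\end{equation}
where
\begin{equation}
H_N(\lambda)=(I+t_N\sigma_+)\,\big(R(0)E(0)\big)^{-1}R(\lambda)E(\lambda).
\label{H}
\end{equation}
The constant $t_N$ is arbitrary, because a constant matrix of determinant one
drops out of the kernel. From $A'=-B/x$ and $B'=A$ we obtain the exact equation
$\psi_N'=N{\cal L}_N\psi_N$, with
\begin{equation}
{\cal L}_N=f'H_N\mat{0}{-1/f}{1}{0}H_N^{-1}+\frac1N\,H_N'H_N^{-1}
\equiv\mat{\alpha_N}{-\beta_N/\lambda}{\gamma_N}{-\alpha_N}.
\label{Lax}
\end{equation}
The residue at the origin is $-\sigma_+$. Thus $\alpha_N,\beta_N,\gamma_N$ are
holomorphic and $\beta_N(0)=1$. Moreover $\gamma_N$ does not depend on $t_N$, and
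$\gamma_N(0)=u^2+O(1/N)$. The factor $I+t_N\sigma_+$ adds $t_N\gamma_N$ to
$\alpha_N$, so for large $N$ a bounded choice of $t_N$ makes $\alpha_N(0)=0$. We
make this choice.

Suppose that $\omega$ converges along a sequence of $N$. By (F1) and (F2), $t_N$,
$H_N$ and ${\cal L}_N$ converge too. Up to conjugation by a constant matrix, the
limit of ${\cal L}_N$ is
\[
f'E\mat{0}{-1/f}{1}{0}E^{-1}=\phi'\,G\sigma_3G^{-1}=-\frac h\lambda\,Q,
\qquad Q=\sqrt D\;G\sigma_3G^{-1},
\]
where we used $f=-\phi_0^2/4$ and (\ref{h}). The matrix $Q$ has no jumps, is
bounded at the end points, and is $O(\lambda^s)$ at infinity. Hence it is a
polynomial of degree at most $s$, with trace zero and determinant $-D$. After the
conjugation its value at the origin is a multiple of $\sigma_+$, so three of its
entries are divisible by $\lambda$. We have established:

\medskip\noindent{\bf Lemma 1.} {\it For large $N$ the functions
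$\alpha_N,\beta_N,\gamma_N$ are uniformly bounded in a fixed disc, with
$\alpha_N(0)=0$, $\beta_N(0)=1$ and $\gamma_N(0)\to u^2$. Along any sequence on
which $\omega$ converges, they converge uniformly to
$(\alpha,\beta,\gamma)=h\cdot(\tilde\alpha,\tilde\beta,\tilde\gamma)$, where
$\tilde\alpha,\tilde\beta,\tilde\gamma$ are polynomials and}
\begin{equation}
\deg\tilde\alpha\le s-1,\qquad\deg\tilde\beta\le s,\qquad\deg\tilde\gamma\le s-1,
\qquad\lambda^2\tilde\alpha^2-\lambda\tilde\beta\tilde\gamma=D .
\label{triple}
\end{equation}

Triples of this kind are the classical Jacobi--Mumford coordinates for divisors
on a hyperelliptic curve \cite{Mum}. We shall need only (\ref{triple}).

\bigskip

Next we pass to the microscopic variable. Take as the unit
$c_N=K_N(0,0)=N^2\gamma_N(0)$. The vector $\Psi(x)=N^{-\sigma_3/2}\psi_N(x/c_N)$
solves
\begin{equation}
\Psi'=\mat{p_1}{-(1+p_2)/x}{1+p_3}{-p_1}\Psi,\qquad\Psi(0)=\binom10,
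\label{micro}
\end{equation}
where
\begin{equation}
p_1=\frac N{c_N}\,\alpha_N\Big(\frac x{c_N}\Big),\qquad
p_2=\beta_N\Big(\frac x{c_N}\Big)-1,\qquad
p_3=\frac{\gamma_N(x/c_N)}{\gamma_N(0)}-1 .
\label{p}
\end{equation}
All three functions vanish at $x=0$. The rescaled kernel is
$\det(\Psi(y),\Psi(x))/(x-y)$, and the rescaled density is
$\varsigma_p=\det(\Psi,\Psi')$. The case $p=0$ is the Bessel system. We must show
that the components of $p$ cannot cancel one another in the density.

Consider (\ref{micro}) for any triple $p$ of bounded holomorphic functions in
$|x|<3L$ with $p(0)=0$, and let $\|p\|$ be the supremum norm. For
$w=(\Psi_1,\Psi_2/x)$ the system is equivalent to $w=(1,0)+{\cal T}_pw$, where
\[
{\cal T}_pw(x)=\Big(\int_0^x\big[p_1w_1-(1+p_2)w_2\big]dt,\ \
\frac1x\int_0^x\big[(1+p_3)w_1-t\,p_1w_2\big]dt\Big).
\]
This bounded operator is affine in $p$, and $\|{\cal T}_0^{2n}\|\le(3L)^n/n!$.
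Hence for small $\|p\|$ there is a unique bounded holomorphic solution, and it
depends analytically on $p$. So do the kernel on $[0,2L]^2$ and the density
$\varsigma_p\in C^1[0,2L]$.

We compute the differential of $p\mapsto\varsigma_p$ at zero in a polynomial
direction $p$. Look for the variation of $\Psi$ in the form $X\,(A,B)^T$, with a
polynomial matrix $X=\smat{X_1}{X_2}{X_3}{-X_1}$ and $X_3(0)=0$. The linearised
equation holds if
\begin{equation}
p_1=X_1'+X_2+X_3/x,\qquad p_2=2X_1-xX_2',\qquad p_3=X_3'-2X_1 .
\label{X}
\end{equation}
Write $X_{i,k}$ for the coefficient of $x^k$ in $X_i$. Once $X_{1,k+1}$ is known,
the terms in $x^k$ form a linear system for $(X_{1,k},X_{2,k},X_{3,k+1})$ with
determinant $-4k-2\ne0$. So (\ref{X}) can be solved from the top degree
downwards. The solution has $X_1(0)=p_2(0)/2=0$, and therefore respects the
initial condition. As $X$ is traceless, the variation of the density is
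\begin{equation}
\delta\varsigma=X_3'\,A^2-2X_1'\,AB-X_2'\,B^2 .
\label{dsigma}
\end{equation}
Suppose that this entire function vanishes on $[0,L]$, hence everywhere. The
functions $A$ and $B$ have infinitely many positive zeros and none in common.
Evaluation at these zeros gives $X_3'=X_2'=0$, and then $X_1'=0$. Thus
$X_1=X_3=0$, and (\ref{X}) says that $p_2=p_3=0$ and that $p_1$ is constant, hence
zero. The differential is therefore injective on polynomials vanishing at the
origin. Those of degree at most $s$ form a finite-dimensional space, so for small
$p$ in that space
\begin{equation}
\max_{[0,L]}|\varsigma_p-\varsigma|\ge{\rm const}\cdot\|p\|
\label{imm}
\end{equation}
with a positive constant.

Return to the triple (\ref{p}), and call its density $\varsigma_N$. By Lemma 1
and Cauchy's estimates, $\|p\|=O(N^{-2})$, and $p$ differs from its Taylor
polynomial of degree $s$ by $O(N^{-2s-2})$. Thus (\ref{imm}) applies up to an
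error $O(N^{-2s-2})$.

It remains to compare $c_N$ with other units. If a unit $c$ gives an error
$\delta\le\frac12$ in (\ref{Delta}), the value at $x=0$ shows that $\theta=c_N/c$
satisfies $|\theta-1|\le\delta$. The density in that unit is
$\theta\varsigma_N(\theta x)$. Since $\varsigma_N\to\varsigma$ in $C^1[0,2L]$,
for large $N$ it differs from $\varsigma_N(x)$ by at most $\delta$ times a
constant depending only on $L$. This proves:

\medskip\noindent{\bf Lemma 2.} {\it Let $\alpha_{N,k},\beta_{N,k},\gamma_{N,k}$
be the coefficients of $\lambda^k$ in $\alpha_N,\beta_N,\gamma_N$. There are
positive constants $C_L$, depending only on $L$, and $C_1,C_2$, independent of
$N$, such that for large $N$}
\begin{gather}
\Delta_N\le\max_{[0,L]}|\varsigma_N-\varsigma|\le C_L\,\Delta_N,\qquad
\Delta_N=O(N^{-2}),\label{unit}\\
\Delta_N\ge C_1\sum_{k=1}^sN^{-2k}
\Big(|\beta_{N,k}|+|\gamma_{N,k}|+\frac{|\alpha_{N,k}|}N\Big)-C_2N^{-2s-2}.
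\label{lower}
\end{gather}

\bigskip

The barrier (B) now follows by counting degrees. Suppose that
$\Delta_N=o(N^{1-2s})$ along some sequence, and pass to a subsequence on which
$\omega$ converges. By (\ref{lower}) the limits in Lemma 1 satisfy
\[
\alpha=O(\lambda^s),\qquad\beta=1+O(\lambda^s),\qquad\gamma=u^2+O(\lambda^s).
\]
Since $h(0)\ne0$, the degree bounds in (\ref{triple}) force
\[
\tilde\alpha=0,\qquad u^2\tilde\beta-\tilde\gamma=t\lambda^s,\qquad
D=-\lambda\tilde\beta\tilde\gamma
\]
for some constant $t$. As $D$ has degree $2s$, we have $\deg\tilde\beta=s$ and
$\deg\tilde\gamma=s-1$, so $t\ne0$. Taking for $\Gamma$ the monic multiple of
$\tilde\gamma$, we get (\ref{bal}). Thus $S$ is balanced, which proves the second
assertion of (B). Furthermore
\[
u^2\beta_{N,s}-\gamma_{N,s}\to t\,h(0)\ne0 ,
\]
so by (\ref{lower}) $N^{2s}\Delta_N$ is bounded away from zero on the
subsequence. Hence there is no sequence along which $N^{2s}\Delta_N\to0$, and (B)
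is proved.

For (A) we compute the term of order $N^{-2}$. Along a sequence on which $\omega$
converges, $c_Np$ tends to $\big(0,\frac12(\tau-\kappa)x,\frac12(\tau+\kappa)x\big)$,
where
\[
\tau=\big(\log(\beta\gamma)\big)'(0),\qquad\kappa=\big(\log(\gamma/\beta)\big)'(0).
\]
For this triple (\ref{X}) is solved by $X_1=(\tau-3\kappa)x/12$,
$X_2=-X_1'-\tau x/3$ and $X_3=\tau x^2/3$. By (\ref{dsigma}),
\begin{equation}
(uN)^2(\varsigma_N-\varsigma)\ \to\
\frac\tau6\,\big(4xA^2+2B^2-AB\big)+\frac\kappa2\,AB
\label{first}
\end{equation}
uniformly on $[0,L]$. The two functions on the right are linearly independent, by
the argument after (\ref{dsigma}). So the maximum modulus of the right side is at
least $|\kappa|$ times a positive constant depending only on $L$.

The number $\kappa$ is elementary when every $\omega_i$ equals $\pm1$. In that
case put
\begin{equation}
\eta_0=-1,\quad\eta_{b_s}=1,\quad\eta_{b_i}=-\eta_{a_{i+1}}=\omega_i\ \ (i<s),
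\qquad d(\lambda)=\prod_e(\lambda-e)^{\eta_e/4},
\label{d}
\end{equation}
with principal branches. The ratio $d_+/d_-$ equals the imaginary unit on $S$,
$\omega_i$ on $(b_i,a_{i+1})$, and $1$ on the rest of the real line. By the
uniqueness in (F1),
\begin{equation}
G=U^{-1}d^{\sigma_3}U,\qquad
UE=\diag\big(d\,\phi_0^{1/2},\,-2\,d^{-1}\phi_0^{-1/2}\big).
\label{Gd}
\end{equation}
Then $E(0)^{-1}E(\lambda)$ is diagonal and $t_N\to0$. Eq.\ (\ref{Lax}) shows that
$\beta/\gamma$ is a constant multiple of $\lambda d^4$, whence
\begin{equation}
\kappa=\sum_{e\ne0}\frac{\eta_e}{e}
=\frac1{b_s}+\sum_{i=1}^{s-1}\omega_i\Big(\frac1{b_i}-\frac1{a_{i+1}}\Big).
\label{kappa}
\end{equation}
By Dirichlet's theorem on simultaneous approximation, there is a sequence of $N$
along which all the phases (\ref{omega}) tend to $1$. For this sequence
$\kappa=\int_{(0,\infty)\setminus S}d\lambda/\lambda^2$. Together with
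(\ref{unit}) and (\ref{first}), this proves (A).

\bigskip

We turn to the construction (C). Eq.\ (\ref{kappa}) shows how it can begin: a gap
with $\omega_i=-1$ contributes with the opposite sign, and can cancel the term
$1/b_s$. We first check that half-integer fillings of a balanced set produce the
right signs.

Given (\ref{bal}), put $T(t)=t^s\Gamma(1/t)$. This real polynomial has degree
$s$, with $T(0)=0$ and $T'(0)=1$. Its other zeros are the reciprocals of the
zeros of $\Gamma$. The roots of $T=1/m$ are the reciprocals of the zeros of
$\lambda^s-m\Gamma$. Conversely, start from any monic $\Gamma$ with $s-1$
distinct positive zeros and take $m$ large and positive. Then $T=1/m$ has $s$
simple positive roots, so (\ref{bal}) defines a balanced set with $s$ cuts.

For a balanced set, both $T=0$ and $T=1/m$ have $s$ simple real roots. Each of
the $s$ intervals of monotonicity of $T$ therefore contains one root of each
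equation, and their order alternates from one interval to the next. The smallest
of these $2s$ points is $t=0$. It follows that $b_s,a_s$ are zeros of
$\lambda^s-m\Gamma$, that $b_{s-1},a_{s-1}$ are zeros of $\Gamma$, and so on down
to $b_1$. On the other hand, when $N\epsilon_2,\dots,N\epsilon_s$ lie in
$\mathbb Z+\frac12$, eq.\ (\ref{omega}) gives $\omega_i=(-1)^{s-i}$. Comparing
with (\ref{d}), we find for these $N$
\begin{equation}
\lambda\,d(\lambda)^4=\frac{\lambda^s-m\,\Gamma(\lambda)}{\Gamma(\lambda)}
=-m+O(\lambda^s).
\label{pade}
\end{equation}
We consider only such $N$ from now on.

Eq.\ (\ref{pade}) will take care of $E$. The corrections coming from $R$ must also
be cancelled, and this has to be done with couplings that do not depend on $N$.
Conjugate (\ref{jump}) by $U$. We have
$UG_eU^{-1}=d^{\sigma_3}\exp\{N\phi_\pm(e)\sigma_1\}$, and $N\phi_\pm(e)$ is an
integer multiple of $i\pi/2$ whose parity is fixed by $\omega$. So the exponential
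is a multiple of $I$ or of $\sigma_1$. Since $\sigma_1F_\mu\sigma_1=F_{-\mu}$, the
jumps of $URU^{-1}$ have the expansions
\begin{equation}
W_e=d^{\sigma_3}F_{\mu_e}(N\phi_e)\,d^{-\sigma_3}
=I+\sum_{j\ge1}W_{e,j}N^{-j},\qquad
\mu_0=\tfrac12,\quad\mu_e=\pm\tfrac16\ \ (e\ne0),
\label{W}
\end{equation}
with coefficients independent of $N$.

By uniqueness in (\ref{F}), the $F_{\mu,j}$ are real and
$F_\mu(-\xi)=\sigma_3F_\mu(\xi)\sigma_3$. So $F_{\mu,j}$ is diagonal for even $j$
and off-diagonal for odd $j$. Also $\det F_\mu=1$. Both $d^2$ and $\phi_e$ change
sign across $S$ and are real on the real axis off $S$. Hence $W_{e,j}$ is
meromorphic near $e$, with real Laurent coefficients.

Write $R^e=I+\sum_jR^e_jN^{-j}$ for the expansion of $URU^{-1}$ in the disc about
$e$, and $R^\infty$ for its expansion outside the discs. They obey
$R^\infty=R^eW_e$, that is,
\begin{equation}
R_j^\infty-R^e_j=\sum_{l=0}^{j-1}R^e_l\,W_{e,j-l},\qquad R_0^e=I .
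\label{rec}
\end{equation}
Thus $R_j^\infty$ is the sum over $e$ of the principal parts of the right side,
and the holomorphic germ $R^e_j$ is what remains. By induction these matrices
have real coefficients, and are diagonal for even $j$ and off-diagonal for odd
$j$. By Liouville's theorem $\det R^e=\det R^\infty=1$.

The recursion (\ref{rec}) sees $h$ only through its germs at the end points. For
the moment we regard these as $2s$ independent real-analytic germs, subject to
$(-1)^{s-i}h>0$ at $a_i$ and $b_i$. At the origin we fix
\begin{equation}
h=-u\sqrt{-\lambda}\big/\sqrt{D},\qquad\text{which means}\qquad f=u^2\lambda .
\label{germ0}
\end{equation}
This germ has the required sign. The germs at the soft edges are at our disposal.

To find their effect we need the logarithmic derivative of $F_\mu$. By (\ref{F}),
the series $\Pi=F_\mu\sigma_1F_\mu^{-1}$ satisfies
\[
F_\mu'F_\mu^{-1}=\sigma_1+\frac\mu\xi\sigma_3-\Pi,\qquad
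\Pi'=\Big[\sigma_1+\frac\mu\xi\sigma_3,\ \Pi\Big].
\]
By parity
$\Pi=\sum_{k\ge0}\big[(\pi_k^+\sigma_++\pi_k^-\sigma_-)\xi^{-2k}
+\pi_k\sigma_3\,\xi^{-2k-1}\big]$, with $\pi_0^\pm=1$. The differential equation
gives $\pi_k=(\mu\pm k)\pi_k^\pm$ and $\pi_k^+-\pi_k^-=(2k-1)\pi_{k-1}$. Therefore
\begin{gather}
\xi F_\mu'F_\mu^{-1}=-\sum_{k\ge1}\pi_k
\left[\Big(\frac{\sigma_+}{\mu+k}+\frac{\sigma_-}{\mu-k}\Big)\xi^{1-2k}
+\sigma_3\,\xi^{-2k}\right],\label{logF}\\
\pi_0=\mu,\qquad\pi_k=\frac{(2k-1)(k^2-\mu^2)}{2k}\,\pi_{k-1}.\nonumber
\end{gather}
For $\mu=\pm\frac16$ none of the $\pi_k$ vanishes.

Fix an order $j\ge1$ and a soft edge $e$. Deform the germ at $e$ by
\begin{equation}
\phi_e\ \mapsto\ \phi_e\,\exp\{t(\lambda-e)^r\},\qquad
r=\lceil3j/2\rceil-1,\quad t\in\mathbb R .
\label{deform}
\end{equation}
Through (\ref{h}) this defines a new real-analytic germ $h$. Its value at $e$ is
unchanged, because $r\ge1$. With a dot for $\partial/\partial t$,
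\[
\dot W_eW_e^{-1}=(\lambda-e)^r\,d^{\sigma_3}
\big(\xi F_{\mu_e}'F_{\mu_e}^{-1}\big)\big|_{\xi=N\phi_e}\,d^{-\sigma_3}.
\]
Now $\phi_e$ is of exact order $(\lambda-e)^{3/2}$ and $d^2$ is of exact order
$(\lambda-e)^{\eta_e/2}$. By (\ref{logF}), the coefficient of $N^{-l}$ on the
right is of exact order $(\lambda-e)^{r-\lceil3l/2\rceil}$. It is holomorphic for
$l<j$. For $l=j$ it has a simple pole, whose residue $Z_{e,j}$ is a non-zero real
multiple of
\begin{equation}
\sigma_3\quad(j\text{ even}),\qquad
\sigma_+\quad(j\text{ odd},\ \eta_e=-1),\qquad
\sigma_-\quad(j\text{ odd},\ \eta_e=1).
\label{res}
\end{equation}
The residue depends on the germs only through $h(e)$, so it is independent of $t$.

Differentiating $R^\infty=R^eW_e$ gives
\[
\dot R^\infty(R^\infty)^{-1}=\dot R^e(R^e)^{-1}+R^e\,\dot W_eW_e^{-1}\,(R^e)^{-1}.
\]
Near any other end point $e'$, the left side equals $\dot R^{e'}(R^{e'})^{-1}$
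and is holomorphic. Its coefficients are rational functions vanishing at
infinity. They are therefore zero at orders $l<j$, and equal to
$Z_{e,j}/(\lambda-e)$ at order $j$. Taking $e'=0$, we conclude that
(\ref{deform}) leaves $R_1^0,\dots,R^0_{j-1}$ unchanged and acts at order $j$ by
\begin{equation}
R^0_j\ \mapsto\ R^0_j+\frac{t\,Z_{e,j}}{\lambda-e}.
\label{shift}
\end{equation}
The shifts produced by different edges add.

Call a germ at the origin \emph{flat} if it equals a constant plus
$O(\lambda^s)$. Suppose that $R^0_1,\dots,R^0_{j-1}$ are flat. The coefficients of
$\lambda,\dots,\lambda^{s-1}$ in $1/(\lambda-e)$ are $-1/e^2,\dots,-1/e^s$, and for
$s-1$ distinct soft edges they form an invertible matrix of Vandermonde type. So
$s-1$ edges suffice to make one real germ flat. There are $s-1$ soft edges with
$\eta_e=-1$ and $s$ with $\eta_e=1$. If $j$ is odd, $R_j^0$ is off-diagonal, and
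by (\ref{res}) and (\ref{shift}) the first family of edges can make its upper
entry flat and the second family its lower entry. If $j$ is even, $R^0_j$ is
diagonal. Its trace is flat already, since $\det R^0=1$ expresses it as a
polynomial in entries of lower order. Its component along $\sigma_3$ is made flat
with any $s-1$ soft edges.

We carry this out for $j=1,\dots,2s-1$. By (\ref{rec}), the finitely many Taylor
coefficients that we have cancelled depend on only finitely many Taylor
coefficients of the germs. We have arrived at:

\medskip\noindent{\bf Lemma 3.} {\it There are an integer $n\ge s$ and real
Taylor polynomials of order $n$ at the end points, with values of sign
$(-1)^{s-i}$ at $a_i$ and $b_i$, such that every $h$ having these Taylor
polynomials gives}
\begin{equation}
f=u^2\lambda\,\big(1+O(\lambda^s)\big),\qquad
R^0_j(\lambda)=R^0_j(0)+O(\lambda^s)\quad(1\le j\le2s-1).
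\label{flat}
\end{equation}

These local data must now be realised by a polynomial potential. We look for a
real polynomial $h$ with the Taylor polynomials of Lemma 3 such that
\begin{enumerate}
\item[(a)] $(-1)^{s-i}h>0$ on $[a_i,b_i]$, $h>0$ on $[b_s,\infty)$, and $h$ has
exactly one zero, a simple one, in each gap;
\item[(b)] $\displaystyle(-1)^{s-i}\int_{a_i}^{b_i}h\,\frac{\sqrt{|D|}}{\lambda}\,d\lambda
=\pi\epsilon_i$ for each cut, and
$\displaystyle\int_{b_i}^{a_{i+1}}h\,\frac{\sqrt{|D|}}{\lambda}\,d\lambda=0$ for
each gap.
\end{enumerate}
There is a smooth function $h_*$ on $[0,b_s+2]$ with these properties. Indeed, one
uses the Taylor polynomials in very small neighbourhoods of the end points, joins
them by a small function with the signs and zeros required in (a), and adjusts
the integrals with bumps of the appropriate signs.

The Taylor coefficients and the integrals in (b) are finitely many linearly
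independent continuous functionals on $C^n[0,b_s]$. Since polynomials are dense,
these functionals have a dual family of polynomials $q_l$. Let $h_1$ be a
polynomial close to $h_*$ in $C^n[0,b_s+2]$, and put
\[
h=h_1+\Big(\frac{\lambda}{b_s+1}\Big)^k+\sum_l\theta_l\,q_l .
\]
Choose $k$ so large that the middle term is small in $C^n[0,b_s]$ and exceeds
$|h_1|+\sum_l|q_l|$ on $[b_s+2,\infty)$. Then choose the $\theta_l$ to restore the
Taylor coefficients and (b) exactly. They are as small as we please. Condition
(a) holds on $[0,b_s]$ because it is open in $C^1$, on $[b_s,b_s+2]$ because the
middle term is positive, and further out by the choice of $k$.

Define $V$ by $V(0)=0$ and
\[
\tfrac12V'=\text{the polynomial part at infinity of }\ h\sqrt D/\lambda .
\]
It has a positive leading coefficient. The function $\frac12V'-h\sqrt D/\lambda$
is holomorphic off $S$, vanishes at infinity, and is $O(|\lambda|^{-1/2})$ at the
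origin. It is therefore the Cauchy transform of its jump, which is the density
$\sigma=|h|\sqrt{|D|}/(\pi\lambda)$ on $S$. By (b) the cuts have masses
$\epsilon_i$, of sum one. The function $\phi$ built from $\sigma$ and $V$
satisfies (\ref{h}). So $\re\phi$ is constant on each cut, and by (b) the
constants agree; we choose $\ell$ to make them zero. By (a), $\re\phi$ first
decreases and then increases in each gap, and it decreases beyond $b_s$. Hence
$\re\phi<0$ on $(0,\infty)\setminus S$. These are the Euler--Lagrange conditions
which characterise the large-$N$ density. Thus $V$ is admissible and regular, and
it has the prescribed $S$, $\epsilon_i$ and $u$.

Finally we estimate its kernel. By (F3), (\ref{flat}) and the Schwarz lemma,
\[
R(\lambda)=R(0)+O(\lambda^s/N)+O(\lambda N^{-2s})
\]
uniformly near the origin. By (\ref{pade}) and (\ref{flat}),
$(d\phi_0^{1/2})^4=-4fd^4=4u^2m+O(\lambda^s)$. So by (\ref{Gd}) the matrix
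$E(0)^{-1}E(\lambda)$ is diagonal and equals $I+O(\lambda^s)$. Take $t_N=0$ in
(\ref{H}), and put $\lambda=x/(uN)^2$ with $x$ in a bounded subset of $\mathbb C$.
The diagonal entries of $H_N$ are then $1+O(N^{-2s})$, and the off-diagonal
entries are $O(N^{-2s-1})$. Consequently
\[
N^{-\sigma_3/2}H_NN^{\sigma_3/2}=I+O(N^{-2s}),\qquad N^2f=x+O(N^{-2s}),
\]
and (\ref{psi}) gives $N^{-\sigma_3/2}\psi_N=(A(x),B(x))^T+O(N^{-2s})$. The bound
is uniform for complex $x$, so by Cauchy's estimates it survives the division by
$x-y$. This is (\ref{super}), and the proof of the theorem is complete.

\bigskip\bigskip

To summarise, the highest order at which an admissible chiral model with $s$ cuts
can approach the Bessel limit along a sequence of sizes is exactly $2s$. It can
be attained precisely on the balanced supports, and a fixed polynomial potential
attains it. For the one-cut models of ref.\ \cite{Nis} no choice of couplings
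improves the order of the Gaussian model, because the contribution $1/b_1$ of the
soft edge to (\ref{kappa}) cannot be cancelled. With more cuts it can be, but a
fixed potential always returns to order two at the sizes where all the
$N\epsilon_i$ are close to integers.

We have treated square blocks and linear changes of unit only. Rectangular blocks
and non-linear unfolding are not covered. The lower bounds concern the density,
and hence the kernel. A single statistic may converge faster: the smallest
eigenvalue of $C^\dagger C$ in the Gaussian model is exponentially distributed at
every $N$.

\begin{thebibliography}{99}
\bibitem{Sym} K.~Symanzik, {\it Nucl.~Phys.} {\bf B226} (1983) 187.
\bibitem{Nis} S.~Nishigaki, {\it Phys.~Lett.} {\bf B387} (1996) 139,
hep-th/9606099.
\bibitem{Dah} G.~Dahlquist, {\it BIT} {\bf 3} (1963) 27.
\bibitem{WHN} G.~Wanner, E.~Hairer and S.~P.~N{\o}rsett, {\it BIT} {\bf 18}
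(1978) 475.
\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin,
{\it J.~Approx.~Theory} {\bf 95} (1998) 388.
\bibitem{ADMN} G.~Akemann, P.~H.~Damgaard, U.~Magnea and S.~Nishigaki,
{\it Nucl.~Phys.} {\bf B487} (1997) 721.
\bibitem{KV} A.~B.~J.~Kuijlaars and M.~Vanlessen, {\it Commun.~Math.~Phys.}
{\bf 243} (2003) 163, math-ph/0305044.
\bibitem{Van} M.~Vanlessen, {\it Constr.~Approx.} {\bf 25} (2007) 125.
\bibitem{ELW} B.~Eichinger, M.~Luki\'c and H.~Woracek, {\it Necessary and
sufficient conditions for universality limits}, arXiv:2409.18045.
\bibitem{EGP} A.~Edelman, A.~Guionnet and S.~P\'ech\'e, {\it Ann.~Appl.~Probab.}
{\bf 26} (2016) 1659.
\bibitem{Bor} F.~Bornemann, {\it Ann.~Appl.~Probab.} {\bf 26} (2016) 1942.
\bibitem{FRS} P.~J.~Forrester, A.~A.~Rahman and B.-J.~Shen, arXiv:2611.10990.
\bibitem{LMZ} J.~Liu, Q.~Mao and L.~Zhang, {\it Edgeworth expansions of extreme
eigenvalue distributions for random unitary ensembles}, arXiv:2609.39169.
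\bibitem{KF} E.~Kanzieper and V.~Freilikher, {\it Phil.~Mag.} {\bf B77} (1998)
1161.
\bibitem{DKMVZ1} P.~Deift, T.~Kriecherbauer, K.~T.-R.~McLaughlin, S.~Venakides
and X.~Zhou, {\it Commun.~Pure Appl.~Math.} {\bf 52} (1999) 1335.
\bibitem{BDE} G.~Bonnet, F.~David and B.~Eynard, {\it J.~Phys.} {\bf A33} (2000)
6739, cond-mat/0003324.
\bibitem{ACKM} J.~Ambj{\o}rn, L.~Chekhov, C.~F.~Kristjansen and Yu.~Makeenko,
{\it Nucl.~Phys.} {\bf B404} (1993) 127.
\bibitem{Ake} G.~Akemann, {\it Nucl.~Phys.} {\bf B482} (1996) 403,
hep-th/9606004.
\bibitem{FIK} A.~S.~Fokas, A.~R.~Its and A.~V.~Kitaev, {\it Commun.~Math.~Phys.}
{\bf 147} (1992) 395.
\bibitem{KMVV} A.~B.~J.~Kuijlaars, K.~T.-R.~McLaughlin, W.~Van~Assche and
M.~Vanlessen, {\it Adv.~Math.} {\bf 188} (2004) 337.
\bibitem{KM} A.~B.~J.~Kuijlaars and M.~Y.~Mo, {\it The global parametrix in the
Riemann--Hilbert steepest descent analysis for orthogonal polynomials},
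arXiv:0909.5626.
\bibitem{DKMVZ2} P.~Deift, T.~Kriecherbauer, K.~T.-R.~McLaughlin, S.~Venakides
and X.~Zhou, {\it Commun.~Pure Appl.~Math.} {\bf 52} (1999) 1491.
\bibitem{Mum} D.~Mumford, {\it Tata Lectures on Theta II} (Birkh\"auser, Boston,
1984), Chap.~IIIa.
\end{thebibliography}
\end{document}
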